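\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\LD}{L_{\mathcal D}}
\DeclareMathOperator*{\proj}{proj}

\title{Mixing Global and Local Prompts:\\ A Short Proof and the Sharp Range of the PromptFolio Advantage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated adaptation of vision-language models often combines a prompt shared by all clients with a prompt kept by each client. Pan, Huang and Shi call this combination PromptFolio. Their main theorem states that, on an explicit interval of mixing coefficients, its test error is at most the weighted average of the errors of the two prompts. Their argument solves a quartic equation and selects one of its roots. We give a short, complete proof in which no quartic appears: one change of weights and two uses of the identity for the squared norm of a convex combination give a condition that is linear in the mixing coefficient. The proof exposes two misprints in the published endpoint, a sign and an exponent, and we show that the inequality can fail on the interval as printed. We prove the corrected theorem for all admissible parameters. We also show that no condition on these parameters can admit more mixing coefficients than ours.
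\end{abstract}

\section{Introduction}

Federated learning \cite{fedavg} lets clients train a model together while their data stay where they were collected. For a pretrained vision-language model such as CLIP \cite{clip}, a cheap way to do this is to freeze the encoders and learn only a text prompt. A client may learn its prompt alone, as in CoOp \cite{coop}, or average it with those of the other clients, as in PromptFL \cite{promptfl}.

Pan, Huang and Shi \cite{pan} proposed PromptFolio, which mixes the text features of the global and local prompts with weights $1-\theta$ and $\theta$. Their main result, the PromptFolio Advantage theorem \cite[Theorem 5.1]{pan}, bounds the error of the mixture by the same mixture of the two errors, for $\theta$ up to an explicit endpoint. To locate the endpoint, they equate two signal-to-noise ratios, obtain a quartic in $\theta$, discard three roots, and appeal to the sign of a derivative. These computations are not displayed, and the passage from ratios to errors is left unexplained.

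In this paper we compare two noise levels instead: the noise that the mixture has, and the noise that it can afford. After a change of weights, both are norms of convex combinations of two vectors with norms $1$ and $b$. One identity then evaluates both, and their difference comes out already factored. We contribute the following.
\begin{itemize}
\item We prove the advantage theorem directly from the model (Theorem \ref{thm:main}). The only tools are convexity of the Gaussian tail, elementary facts about norms and the quadratic formula. No lemma of \cite{pan} is assumed.
\item We correct its endpoint. The printed $b^2+2\rho b+1$ must be $b^2-2\rho b+1$, and the printed $(\rho+1)^2$ must be $\rho+1$. The corrected endpoint solves the equation by which \cite{pan} defines it, while the printed one admits counterexamples (Section \ref{sec:examples}).
\item We show that the correction gives up nothing that is valid. Every mixing coefficient that the parameters of the theorem can guarantee is covered by our proof (Theorem \ref{thm:sharp}).
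\end{itemize}

\section{Related Work}

Two lines of research bear on this paper. One supplies the problem, and the other supplies the language of the proof.

\subsection{Mixing global and local models}
Global and local prompts are coupled through optimal transport in FedOTP \cite{fedotp} and through a convex combination of text features in PromptFolio \cite{pan}. BLEND \cite{blend} takes a weighted average of shared and personalized image features. Zou et al.\ \cite{potara} merge a federated and a local model, choosing the weights to minimize a variance term in an upper bound on the excess loss. Their guarantee compares upper bounds, whereas the theorem studied here compares error probabilities.

The closest work is \cite{pan}, and we know of no other proof of its theorem. We take from it the model, the reduction to Gaussian margins, the form of the statement, and the idea of comparing the signal-to-noise ratio of the mixture with the average of the two ratios.

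\subsection{Portfolio theory}
The mean-variance description of a portfolio is due to Markowitz \cite{markowitz}. Roy \cite{roy} tied the probability of a shortfall to the ratio of excess mean to standard deviation, now known as the Sharpe ratio \cite{sharpe}. Expressing a portfolio's Sharpe ratio through those of its assets, with modified weights, is a familiar device \cite{roncalli,benhamou}, and our change of weights is in the same spirit. The norm identity that we use is Stewart's theorem from classical geometry. What we add is a choice of weights for which this identity applies to both sides of the desired inequality.

\section{Preliminary}

\textbf{Notation}\quad We write $\proj_{[0,1]}(u)=\min\{1,\max\{0,u\}\}$, and $\Psi(u)=\mathbb P(Z>u)$ for a standard Gaussian $Z$. Since $\Psi'(u)=-e^{-u^2/2}/\sqrt{2\pi}$, the function $\Psi$ is decreasing, and it is convex on $[0,\infty)$.

\medskip\noindent
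\textbf{Stewart's identity}\quad In any real inner product space, expanding both sides gives
\begin{equation}\label{eq:stewart}
\|(1-\lambda)u+\lambda v\|^2=(1-\lambda)\|u\|^2+\lambda\|v\|^2-\lambda(1-\lambda)\|u-v\|^2 .
\end{equation}
We apply it to real numbers and to centered random variables, whose norm is the standard deviation.

\section{Analysis Framework for the Test Error}\label{sec:model}

This section recalls the part of the model of \cite{pan} that the theorem concerns. We fix one client and condition on the outcome of training, so that only the test example is random.

\medskip\noindent
\textbf{Text encoder}\quad A learned prompt $\mathbf p$ and a class prompt $\mathbf p_c$, $c\in\{+,-\}$, produce the feature
\[
h(\mathbf p,\mathbf p_c)=\phi(\mathbf W\mathbf p+\mathbf W\mathbf p_c)-\phi(-\mathbf W\mathbf p+\mathbf W\mathbf p_c)\in\mathbb R^m ,
\]
where $\mathbf W$ is a fixed matrix and the activation $\phi$ acts entrywise.

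\medskip\noindent
\textbf{Image encoder}\quad An example with label $y\in\{\pm1\}$ has the feature $\mathbf g=(y,\,y\mathbf e_j,\,\bm\zeta)\in\mathbb R^m$. The standard basis vector $\mathbf e_j$ marks the client's local signal. The task-irrelevant block $\bm\zeta\sim\mathcal N(0,\sigma_p^2\mathbf I)$ is independent of $y$.

\medskip\noindent
\textbf{Test error}\quad The predicted class is the one whose text feature has the larger inner product with $\mathbf g$. The test error of $\mathbf p$ is therefore $\mathbb P(z(\mathbf p)<0)$, where
\[
z(\mathbf p)=\big\langle y\mathbf g,\ h(\mathbf p,\mathbf p_+)-h(\mathbf p,\mathbf p_-)\big\rangle
\]
is its margin. All proofs are in the appendix.

\begin{lemma}[\textbf{Gaussian Margins}]\label{lem:gauss}
The margins of any two fixed prompts are jointly Gaussian. A linear combination of their text features has the same linear combination of their margins as its margin. If that margin has mean $\mu$ and standard deviation $\sigma>0$, the test error is $\Psi(\mu/\sigma)$.
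\end{lemma}

\section{PromptFolio: Advantage and Sharp Range}

\subsection{The mixed classifier}
Given a global prompt $\mathbf p_G$ and a local prompt $\mathbf p_L$, PromptFolio classifies with the text features
\[
(1-\theta)\,h(\mathbf p_G,\mathbf p_c)+\theta\,h(\mathbf p_L,\mathbf p_c),\qquad \theta\in[0,1].
\]
Let $\LD(\theta)$ be its test error, so that $\LD(0)$ is the error of PromptFL and $\LD(1)$ that of CoOp. In \cite{pan} this error is written $\LD((1-\theta)\mathbf p_G+\theta\mathbf p_L)$, but the algorithm and the proof there both mix features, as we do.

Let the margins $z_G=z(\mathbf p_G)$ and $z_L=z(\mathbf p_L)$ have means $\mu_G,\mu_L>0$, standard deviations $\sigma_G,\sigma_L>0$ and correlation $\rho\in(-1,1]$. Put
\[
a=\mu_L/\mu_G,\qquad b=\sigma_L/\sigma_G,\qquad \kappa=\mu_G/\sigma_G .
\]
This contains the setting of \cite{pan}, which has $\rho\in[0,1]$ and also takes the means to be positive (Appendix E.3 there). Positivity matters: exchanging the two class prompts preserves $a,b,\rho$ but replaces $\LD$ by $1-\LD$. We assume nothing about the orders of magnitude of the parameters or about how the prompts were trained.

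\subsection{Analysis of the mixed classifier}
Define
\begin{equation}\label{eq:constants}
\begin{aligned}
C_a&=(b-a)(b^2-2\rho b+1),\\
C_b&=(a+b)(b^2-1)-4b(\rho b-1),\\
C_c&=(b-1)\sqrt{(a+b)^2(b+1)^2-8ab^2(\rho+1)} .
\end{aligned}
\end{equation}
These are the constants of \cite{pan} after the two corrections named in the introduction. The proof shows that the radicand is nonnegative.

\begin{theorem}[\textbf{PromptFolio Advantage, Corrected}]\label{thm:main}
The inequality
\begin{equation}\label{eq:adv}
\LD(\theta)\le(1-\theta)\LD(0)+\theta\LD(1)
\end{equation}
holds for every $\theta\in[0,1]$ such that
\begin{equation}\label{eq:crit}
2C_a\theta\le C_b-|C_c| .
\end{equation}
In particular, if $C_a\ne0$, it holds for all
\begin{equation}\label{eq:interval}
\theta\in\left[0,\ \proj_{[0,1]}\left(\frac{C_b-C_c}{2C_a}\right)\right].
\end{equation}
If $(b-1)(b-a)\le0$, which includes the case $C_a=0$, it holds for all $\theta\in[0,1]$.
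\end{theorem}

The mechanism is as follows. Average the two signal-to-noise ratios with weights $1-\theta$ and $\theta$, and let $w$ be the share of this average that comes from the local prompt. The ratio of the mixture reaches the average exactly when its standard deviation is at most $(1-w)\sigma_G+w\sigma_L$. Identity \eqref{eq:stewart} evaluates the squares of both sides of this comparison, and subtracting gives \eqref{eq:crit}.

Like the parameters $a$ and $b$, the theorem refers to one client. If each client's coefficient is admissible, averaging \eqref{eq:adv} over the clients gives the same inequality for the federation. The next result is a converse.

\begin{theorem}[\textbf{Sharpness}]\label{thm:sharp}
Fix $a,b>0$, $\rho\in(-1,1]$ and $\theta\in(0,1)$. If \eqref{eq:crit} fails, then \eqref{eq:adv} fails for all sufficiently small $\kappa>0$. Moreover, every such $(a,b,\rho)$ and every $\kappa>0$ are realized by two prompts in an instance of the model of Section \ref{sec:model}.
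\end{theorem}

Thus any valid sufficient condition for \eqref{eq:adv} that involves only $a,b,\rho$ and $\theta\in(0,1)$ implies \eqref{eq:crit}.

\section{Examples}\label{sec:examples}

We now check that the printed constants cannot be kept. Let $\widetilde C_a$ and $\widetilde C_c$ be the versions in \cite{pan}, with $+2\rho b$ and $(\rho+1)^2$ respectively, and let $\widetilde\tau=(C_b-\widetilde C_c)/(2\widetilde C_a)$. All parameter values below occur in the model by Theorem \ref{thm:sharp}.

\subsection{Failure at every signal level}
Take $a=6$, $b=7$, $\rho=1$ and $\kappa=1$. Then $\widetilde\tau=(456-6\sqrt{1408})/128>1$, so the printed interval is all of $[0,1]$. At $\theta=1/2$, however,
\[
\LD(\tfrac12)=\Psi(\tfrac78)>\tfrac12\Psi(1)+\tfrac12\Psi(\tfrac67)=\tfrac12\LD(0)+\tfrac12\LD(1),
\]
because $\int_{7/8}^1e^{-u^2/2}\,du\ge\frac18e^{-1/2}>\frac1{56}\ge\int_{6/7}^{7/8}e^{-u^2/2}\,du$. The two sides are about $0.191$ and $0.177$.

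A stronger signal does not repair this. Fix any $\kappa>0$, keep $b,\rho,\theta$, and let $a=7(1-\varepsilon)$ with $\varepsilon\downarrow0$. Then $\widetilde C_a\downarrow0$ and $C_b-\widetilde C_c\to504-168\sqrt2>0$, so $\widetilde\tau\to\infty$. The left side of \eqref{eq:adv} minus its right side is
\[
\Psi\big(\kappa-\tfrac78\kappa\varepsilon\big)-\tfrac12\Psi(\kappa)-\tfrac12\Psi(\kappa-\kappa\varepsilon)
=\tfrac38\kappa|\Psi'(\kappa)|\,\varepsilon+O(\varepsilon^2),
\]
which is positive for small $\varepsilon$.

\subsection{Failure under weak correlation}
The discussion in \cite{pan} has $b=O(K)$ for $K$ clients and a small correlation. Accordingly, take $a=2$, $b=10$, $\rho=1/10$ and $\theta=1/25$. Then $\widetilde\tau=(1188-792\sqrt2)/1648>\theta$, whereas
\[
C_b-|C_c|=1188-9\sqrt{15664}<63<63.36=2C_a\theta .
\]
By Theorem \ref{thm:sharp}, \eqref{eq:adv} fails for small $\kappa$ at this point of the printed interval.

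\section{Conclusion}
The PromptFolio advantage follows from convexity of the Gaussian tail and one norm identity used twice. The argument gives the correct endpoint and the largest set of mixing coefficients that $a,b,\rho$ can guarantee. Like the original proof, it sees the prompts only through the law of their margins. We do not revisit the separate results of \cite{pan} on training dynamics and on the optimal coefficient, and we do not claim that a particular training run produces our counterexamples. For a given $\kappa$, the advantage may persist beyond \eqref{eq:crit}.

\appendix

\section{Proof of the advantage theorem}

\subsection{Gaussian margins}
\begin{proof}[Proof of Lemma \ref{lem:gauss}]
The vector $y\mathbf g=(1,\mathbf e_j,y\bm\zeta)$ is Gaussian, because $\bm\zeta$ is symmetric and independent of $y$. A margin is linear in $y\mathbf g$ and linear in the text features, which gives the first two claims. Finally, $\mathbb P(\mu+\sigma Z<0)=\Psi(\mu/\sigma)$.
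\end{proof}

\subsection{Comparing two noise levels}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Equality holds in \eqref{eq:adv} at $\theta=0$ and $\theta=1$, so let $0<\theta<1$. Let $s\sigma_G$ be the standard deviation of $(1-\theta)z_G+\theta z_L$. It is positive since $\rho>-1$. Set
\[
x=(1-\theta)b+\theta a,\qquad w=\frac{\theta a}{x},\qquad t=1-w+wb=\frac{b(1-\theta+\theta a)}{x}.
\]

\emph{Step 1: it suffices that $s\le t$.} The mixed margin has mean $\mu_G(1-\theta+\theta a)=\mu_Gxt/b$. Lemma \ref{lem:gauss} and the convexity of $\Psi$ on $[0,\infty)$ give
\begin{equation}\label{eq:losses}
\LD(\theta)=\Psi\Big(\frac{\kappa x}{b}\cdot\frac ts\Big),\qquad
(1-\theta)\LD(0)+\theta\LD(1)=(1-\theta)\Psi(\kappa)+\theta\Psi\Big(\frac{\kappa a}{b}\Big)\ge\Psi\Big(\frac{\kappa x}{b}\Big).
\end{equation}
As $\Psi$ is decreasing, $s\le t$ implies \eqref{eq:adv}.

\emph{Step 2: one identity, twice.} Put $D=b^2-2\rho b+1\ge(b-1)^2$ and $B=(b^2-1)(b-a)$. Apply \eqref{eq:stewart} to the centered margins divided by $\sigma_G$, and then to the numbers $1$ and $b$:
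\[
s^2=1+\theta(b^2-1)-\theta(1-\theta)D,\qquad
t^2=1+w(b^2-1)-w(1-w)(b-1)^2 .
\]
Since $\theta-w=\theta(1-\theta)(b-a)/x$ and $w(1-w)=\theta(1-\theta)ab/x^2$, subtraction yields
\begin{equation}\label{eq:key}
t^2-s^2=\frac{\theta(1-\theta)}{x^2}\,q(x),\qquad q(X)=DX^2-BX-ab(b-1)^2 .
\end{equation}

\emph{Step 3: $s\le t$ is equivalent to \eqref{eq:crit}.} Because $(a+b)^2=(b-a)^2+4ab$, the radicand in \eqref{eq:constants} equals $(b-a)^2(b+1)^2+4abD\ge0$. The constants are thus
\begin{equation}\label{eq:rewrite}
C_a=(b-a)D,\qquad C_b=2bD-B,\qquad C_c^2=B^2+4ab(b-1)^2D,
\end{equation}
and $C_c^2$ is the discriminant of $q$. If $D>0$, then $q(0)\le0$ shows that the smaller root of $q$ is at most $0$, while $x>0$. Hence $q(x)\ge0$ exactly when $x$ is at least the larger root, that is, when $2Dx-B\ge|C_c|$. This is \eqref{eq:crit}, since $2Dx-B=C_b-2C_a\theta$. If $D=0$, then $b=1$ and $q,C_a,C_b,C_c$ all vanish, so both conditions hold. This proves the first assertion.

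The other two assertions follow by checking signs.
\begin{itemize}
\item If $b>1$ and $b>a$, then $C_a>0$ and $C_c\ge0$, so \eqref{eq:crit} reads $\theta\le(C_b-C_c)/(2C_a)$.
\item If $b<1$ and $b<a$, then $C_a<0$ and $C_b-C_c=2bD-B+|C_c|>0$ by \eqref{eq:rewrite}. The interval \eqref{eq:interval} is then $\{0\}$.
\item If $(b-1)(b-a)\le0$, then $(\theta-w)(b-1)\le0$. The triangle inequality gives $s\le1+\theta(b-1)\le1+w(b-1)=t$ for every $\theta$. This case contains $C_a=0$, which forces $a=b$ or $b=1$.\qedhere
\end{itemize}
\end{proof}

\section{Sharpness of the range}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
If \eqref{eq:crit} fails, then $t<s$ by Step 3. The numbers $x,s,t$ do not depend on $\kappa$. Substituting $\Psi(u)=\frac12-u/\sqrt{2\pi}+O(u^3)$ into the equalities in \eqref{eq:losses} gives
\[
\LD(\theta)-(1-\theta)\LD(0)-\theta\LD(1)=\frac{\kappa x}{b\sqrt{2\pi}}\Big(1-\frac ts\Big)+O(\kappa^3),
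\]
which is positive for small $\kappa$.

To realize given parameters, let $\phi$ be the ReLU, let $\mathbf W=\mathbf I_m$, and let $\bm\zeta$ have at least two coordinates. In the standard basis of $\mathbb R^m$, take
\[
\mathbf p_G=\kappa\sigma_p\mathbf e_1+\mathbf e_{m-1},\qquad
\mathbf p_L=a\kappa\sigma_p\mathbf e_1+b\rho\,\mathbf e_{m-1}+b\sqrt{1-\rho^2}\,\mathbf e_m .
\]
Let $\mathbf p_\pm=\pm(M,\dots,M)$ with $M\ge\max\{\|\mathbf p_G\|_\infty,\|\mathbf p_L\|_\infty\}$. Whenever $\|\mathbf p\|_\infty\le M$, we have $h(\mathbf p,\mathbf p_+)=2\mathbf p$ and $h(\mathbf p,\mathbf p_-)=0$, so $z(\mathbf p)=2\langle y\mathbf g,\mathbf p\rangle$. The two margins therefore have means $2\kappa\sigma_p$ and $2a\kappa\sigma_p$, standard deviations $2\sigma_p$ and $2b\sigma_p$, and correlation $\rho$.
\end{proof}

In this construction, mixing prompts and mixing features give the same classifier. The counterexamples of Section \ref{sec:examples} thus apply under either reading of the notation of \cite{pan}.

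\begin{remark}
The proof in \cite[Appendix E.3]{pan} itself points to the constants \eqref{eq:constants}. Let $b>\max\{1,a\}$ and $\tau=(C_b-C_c)/(2C_a)$. That proof defines the endpoint by equality of the mixed and averaged ratios, which is $s=t$. By \eqref{eq:key} and Step 3, the only possible solution in $(0,1)$ is $\tau$. That proof also records the sufficient condition $a\ge(b^2-b)/(b-\rho)$. Since $q(a)=2ab\,[a(b-\rho)-b(b-1)]$, this condition says exactly that $\tau\ge1$.
\end{remark}

\end{document}
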